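# A SHARP BOUND ON THE NUMBER OF BOOTSTRAP DRAWS NEEDED TO DETECT WEAK PROXIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angelini, Cavaliere and Fanelli (2024) assess the proxies of a proxy-SVAR by running a normality test on $N$ bootstrap draws of an estimator. Their theory lets $N$ diverge with the sample size $T$ and covers weak proxies of strength $T^{-1/2}$. We ask how few draws can be used and how much more can be detected, assuming first-order bootstrap validity for the reduced form and a triangular normalization.

With one proxy and $n$ variables, consider level-$\alpha$ normality tests that see only the draws, are continuous almost everywhere, and are invariant to location and to the units of the proxy. For fixed $N$, one of them is consistent if $N$ Gaussian points in $\mathbb R^n$ lie on an ellipsoid with probability below $\alpha$. None is consistent if that probability exceeds $\alpha$. The minimal $N$ is at most $n(n+3)/2+1$, is of order $n^2$, and equals six for $n=2$ at the 5% level.

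If the draws are studentized, one suffices. With any number $s<n$ of proxies, $N=o(T)$ studentized draws detect every strength of smaller order than $(N/T)^{1/4}$, under a condition on bootstrap averages when $N$ diverges. For the Gaussian bootstrap no normality test improves on this rate, and with one proxy we derive the power envelope.

## 1. Introduction

PROXY-SVARs identify structural shocks through their covariance with external instruments, and conventional inference can fail when this covariance is small. Angelini, Cavaliere and Fanelli (2024) [ACF] propose to instrument the non-target shocks when these have the better proxies. To check that the chosen proxies are strong, they apply a normality test to $N$ moving block bootstrap [MBB] draws of the estimated impact and relevance parameters. The outcome of the test is asymptotically independent of the sample.

The theory behind this test requires $N\to\infty$, $N/T\to0$ and an Edgeworth expansion for the bootstrap. Consistency is stated for the sequences of Staiger and Stock (1997), while local power and other rates of weakness are left open. The approach originates in Angelini, Cavaliere and Fanelli (2022). Cavaliere, Fanelli and Georgiev (2025) give a general theory, again with a diverging number of draws and a rate assumption on the bootstrap distribution. Junare (2026) applies the idea to non-Gaussian SVARs. We know of no earlier lower bound on the number of draws, or on the proxy strength that can be detected.

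This paper supplies such bounds, together with tests that attain them. The starting point is that structural shocks have unit variance. Every bootstrap draw of an impact vector therefore lies within $O_p(T^{-1/2})$ of a common ellipsoid, whatever the strength of the proxies. Strong proxies confine the draws to a patch on which the ellipsoid looks flat. Weak proxies spread them out and reveal the curvature.

Three results follow. First, the number of draws need not diverge. With one proxy, we characterize the smallest $N$ at which a normality test of the kind implemented by ACF can be consistent. It is a quantile in a version of the random ellipsoid fitting problem of Saunderson, Parrilo and Willsky (2013). In a three-variable model ten draws suffice at every level, and no Edgeworth expansion is needed.

Second, a test based on the mean of the studentized draws is consistent whenever the strength of the proxies is $o((N/T)^{1/4})$, even for $N=1$. A diverging $N$ requires a condition on bootstrap averages. For the Gaussian bootstrap, every normality test has trivial power above this order.

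Third, for the Gaussian bootstrap, one proxy and $N\to\infty$, we obtain the power envelope at the boundary and a test that attains it.

Several ingredients have precedents. Curvature is a classical measure of nonlinearity (Bates and Watts, 1980), and Andrews and Mikusheva (2016) use it under weak identification. The rate $T^{-1/4}$ separates nearly weak from nearly strong identification in Antoine and Renault (2009). Comparing bootstrap bias with a standard error is a familiar diagnostic (Efron and Tibshirani, 1993). Our independence argument is that of ACF, and the order-$n^2$ bound for ellipsoid fitting is quoted from the probability literature.

Section 2 illustrates the mechanism. Sections 3 and 4 set out the model and assumptions. Section 5 treats the number of draws and Section 6 the detection boundary. Section 7 concludes. Lemmas and proofs are in the Supplement.

## 2. Motivating example: two variables and one proxy

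This section is heuristic. Take the demand/supply model of ACF, with a proxy of strength $\lambda$ for the supply shock. Choose coordinates in which the estimated covariance matrix is $I_2$ and the estimated impact of that shock is $(0,1)'$. For $T^{-1/2}\ll\lambda\ll1$, a bootstrap draw of the impact vector is approximately
$$
\left(\frac{Z}{T^{1/2}\lambda},\ \ 1+\frac{U}{2T^{1/2}}-\frac{Z^2}{2T\lambda^2}\right)',
$$
with $Z$ and $U$ Gaussian. The draws fill a band around an arc of the unit circle. The band has thickness $T^{-1/2}$, and the arc departs from its tangent by $1/(T\lambda^2)$.

If $\lambda\ll T^{-1/4}$, the thickness is negligible next to the bend. Five draws then determine a conic and a sixth falls on it, which a Gaussian sample would almost never do. If $\lambda\gg T^{-1/4}$, the bend is a fraction $\eta=1/(T^{1/2}\lambda^2)$ of the thickness. About $\eta^{-2}=T\lambda^4$ draws are then needed to see it.

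## 3. Model and testing strategies

Consider the proxy-SVAR
$$
Y_t=\Pi_1Y_{t-1}+\dots+\Pi_lY_{t-l}+u_t,\qquad u_t=B\varepsilon_t,\qquad w_t=\Lambda_T\tilde\varepsilon_t+\omega_t .
$$
Here $B$ is a fixed nonsingular $n\times n$ matrix and $E(\varepsilon_t\varepsilon_t')=I_n$. The vector $\tilde\varepsilon_t$ collects the $s$ instrumented shocks, $1\le s<n$, which may be target or non-target shocks. The error $\omega_t$ is uncorrelated with $\varepsilon_t$. The $s\times s$ matrices $\Lambda_T$ converge to a limit of any rank. The *strength* $\lambda_T$ of the proxies is the smallest singular value of $\Lambda_T$.

Let $\Sigma:=E(u_tu_t')$, $\Psi:=E(u_tw_t')$ and $\sigma:=(\mathrm{vech}(\Sigma)',\mathrm{vec}(\Psi)')'$. For positive definite $\Sigma$, the QR decomposition of $\Sigma^{-1/2}\Psi$ gives
$$
\Psi=\beta L',\qquad \beta'\Sigma^{-1}\beta=I_s, \tag{1}
$$
where $\beta$ is $n\times s$ and $L$ is lower triangular with nonnegative diagonal. The factorization is unique if $\Psi$ has rank $s$; otherwise any measurable choice will do. Write
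$$
\theta=h(\sigma):=(\mathrm{vec}(\beta)',\mathrm{vech}(L)')'\in\mathbb R^q .
$$
Given the reduced form estimator $\hat\sigma$, the estimator $\hat\theta:=h(\hat\sigma)$ is ACF's classical minimum distance estimator with a triangular relevance matrix. We write $\hat\lambda$ for the smallest singular value of $\hat L$. When $s=1$, $\hat\theta=(\hat\beta',\hat\lambda)'$.

Let $\sigma_1^*,\dots,\sigma_N^*$ be bootstrap versions of $\hat\sigma$, i.i.d. given the data, and set
$$
\zeta_b:=T^{1/2}(\sigma_b^*-\hat\sigma),\qquad \theta_b^*:=h(\sigma_b^*),\qquad
\Gamma_b^*:=T^{1/2}\hat V_\theta^{-1/2}(\theta_b^*-\hat\theta).
$$
Here $\hat V_\theta:=\hat D\hat V\hat D'$, $\hat D$ is the Jacobian of $h$ at $\hat\sigma$, and $\hat V$ estimates the asymptotic variance of $\hat\sigma$. A draw is defined arbitrarily if $\Sigma_b^*$ is not positive definite. Our tests reject if $\hat\Sigma$ or $\hat\Psi$ has deficient rank.

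A *bootstrap normality test* of level $\alpha\in(0,1)$ is a rejection probability $\varphi(\Gamma_1^*,\dots,\Gamma_N^*)$ whose mean is at most $\alpha$ when its arguments are replaced by i.i.d. $N(0,I_q)$ vectors. The function $\varphi$ may depend on $T$ and on the data in any way.

For $s=1$ we also consider a narrower class. A *draws-only test* is a function $\varphi(\theta_1^*,\dots,\theta_N^*)\in[0,1]$, depending neither on $T$ nor otherwise on the data, such that:

- its mean is at most $\alpha$ under i.i.d. sampling from any nonsingular Gaussian law;
- it is continuous Lebesgue-almost everywhere;
- it is unchanged when a common vector is added to all draws, or when all the $\lambda_b^*$ are multiplied by a positive constant.

The Doornik–Hansen and Lilliefors tests implemented by ACF belong to this class, with $\alpha$ read as their exact Gaussian size.

## 4. Assumptions and asymptotics

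We write $P^*$ for probability given the data, and $\overset{d^*}{\to}_p$ for convergence in conditional distribution, in probability. The symbols $O_p$ and $o_p$ refer to the joint law of data and draws.

**Assumption 1 (Reduced form).** With $\sigma_T$ the true value and $V$ positive definite,
$$
T^{1/2}(\hat\sigma-\sigma_T)\overset d\to N(0,V),\qquad \hat V\overset p\to V,\qquad \zeta_1\overset{d^*}{\to}_pN(0,V).
$$

ACF obtain these properties for the MBB under stationarity and mixing conditions, regardless of the strength of the proxies; see their Lemma S.1 and its discussion. We also consider the *Gaussian bootstrap*, in which $\zeta_b\sim N(0,\hat V)$ given the data.

**Assumption 2 (Bootstrap averages).** $N/T\to0$, $\ N^{-1/2}\sum_b\zeta_b\overset{d^*}{\to}_pN(0,V)$, and $N^{-1}\sum_b|\zeta_b|^2=O_p(1)$.

Assumption 2 follows from Assumption 1 if $N$ is fixed, or if the bootstrap is Gaussian and $N=o(T)$.

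For a test with rejection event $R$, let $\pi_T^*:=P^*(R)$. Every event $A$ determined by the data satisfies
$$
|P(A\cap R)-P(A)P(R)|\le E|\pi_T^*-E\pi_T^*|. \tag{2}
$$
Hence, if $\pi_T^*$ converges in probability to a constant, the test outcome is asymptotically independent of every sample statistic.

## 5. The minimal number of draws

An *ellipsoid* is a surface $\{x:(x-a)'M(x-a)=1\}$ with $M$ positive definite. Define
$$
p(n,N):=P(N\text{ i.i.d. }N(0,I_n)\text{ points lie on some ellipsoid}).
$$
This probability is nonincreasing in $N$. It is zero if and only if $N>n(n+3)/2$ (Lemma S.5).

### 5.1 An ellipsoid test

Given $x_1,\dots,x_N\in\mathbb R^n$ with mean $\bar x$, let $S:=N^{-1}\sum_b(x_b-\bar x)(x_b-\bar x)'$ and $z_b:=S^{-1/2}(x_b-\bar x)$. Define
$$
\mathcal E(x_1,\dots,x_N):=\min_{M\succeq0,\ \mathrm{tr}M=1}\ \min_{a_0,\,a_1}\ \frac1N\sum_{b=1}^N(z_b'Mz_b-a_0-a_1'z_b)^2, \tag{3}
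$$
with $\mathcal E:=0$ if $S$ is singular. This is a convex least squares problem. Its value is affine invariant, and is continuous wherever $S$ is nonsingular.

Let $\mathcal E_0$ be the value of (3) on a standard Gaussian sample. Lemma S.5 shows that $P(\mathcal E_0=0)=p(n,N)$. So if $p(n,N)<\alpha$, we can fix $e_\alpha>0$ such that
$$
P(\mathcal E_0=e_\alpha)=0,\qquad \alpha_0:=P(\mathcal E_0\le e_\alpha)\le\alpha .
$$
Draw one vector $g$ uniformly from the unit sphere of $\mathbb R^s$, independently of everything else; for $s=1$ take $g=1$. The *ellipsoid test* rejects relevance when
$$
\mathcal E(\beta_1^*g,\dots,\beta_N^*g)\le e_\alpha .
$$

**Proposition 1 (Consistency with a fixed number of draws).** Let Assumption 1 hold, and let $N$ be fixed with $p(n,N)<\alpha$. For the ellipsoid test:

(i) if $T^{1/4}\lambda_T\to\infty$, then $\pi_T^*\overset p\to\alpha_0$;

(ii) if $T^{1/4}\lambda_T\to0$, then $\pi_T^*\overset p\to1$.

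Part (i) includes strong proxies. Part (ii) includes Staiger–Stock sequences, as well as cases where only one linear combination of the proxies is weak.

### 5.2 A matching lower bound

**Proposition 2 (Inconsistency with fewer draws).** Let $s=1$, and let $N$ be fixed with $p(n,N)>\alpha$. For every draws-only test of level $\alpha$ there is a positive definite $\Sigma$ with the following property. In every model with this $\Sigma$ that satisfies Assumption 1 and has $\Lambda_T=c_0T^{-1/2}$, $c_0\in\mathbb R$,
$$
\limsup_{T\to\infty}P(\text{the test rejects})<1 .
$$

**Corollary 1 (Minimal number of draws).** Let $s=1$, and let $\alpha$ differ from the finitely many values taken by $p(n,\cdot)$. The smallest $N$ at which a level-$\alpha$ draws-only test is consistent against all Staiger–Stock sequences satisfying Assumption 1, with $\Sigma$ unrestricted, is
$$
N^*(n,\alpha):=\min\{N:\ p(n,N)<\alpha\}.
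$$
Moreover:

(i) $N^*(n,\alpha)\le n(n+3)/2+1$, with equality for all sufficiently small $\alpha$;

(ii) there is a universal $c>0$ such that, for each $\alpha$, $N^*(n,\alpha)\ge cn^2$ for all large $n$;

(iii) $N^*(2,\alpha)=6$ for every $\alpha<48/625=0.0768$.

Two remarks are in order.

(a) The bound concerns consistency, meaning limiting power equal to one. Fewer draws may still give high power.

(b) Saunderson *et al.* (2013) conjectured the threshold $n^2/4$ for ellipsoids centered at the origin. We do not use this constant or claim it for $N^*$.

## 6. The detection boundary

### 6.1 A test on the studentized draws

The ellipsoid test spends its draws on learning the ellipsoid. A test that also uses $\hat\theta$ and $\hat V_\theta$ avoids this cost. The *mean test* rejects when
$$
W:=N\,\Big|\frac1N\sum_{b=1}^N\Gamma_b^*\Big|^2
$$
exceeds the $1-\alpha$ quantile of the $\chi_q^2$ distribution.

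**Proposition 3 (Attainable rate).** Let Assumptions 1 and 2 hold, with $N\ge1$ fixed or varying with $T$. For the mean test:

(i) if $\lambda_T/(N/T)^{1/4}\to\infty$, then $\pi_T^*\overset p\to\alpha$;

(ii) if $\lambda_T/(N/T)^{1/4}\to0$, then $\pi_T^*\overset p\to1$.

In particular, a single MBB draw delivers correct asymptotic size, consistency and asymptotic independence of the outcome under Assumption 1 alone.

### 6.2 Optimality of the rate

**Proposition 4 (No power above the boundary).** Let Assumption 1 hold and $\lambda_T/(N/T)^{1/4}\to\infty$.

(i) Let the bootstrap be Gaussian, and let $G_1,\dots,G_N$ be i.i.d. $N(0,I_q)$. There is a constant $C$ such that, with probability tending to one,
$$
\sup_{0\le\varphi\le1}\big|E^*\varphi(\Gamma_1^*,\dots,\Gamma_N^*)-E\varphi(G_1,\dots,G_N)\big|\le C\Big(\frac N{T\lambda_T^4}\Big)^{1/2}.
$$
Hence every bootstrap normality test of level $\alpha$ has limiting power at most $\alpha$.

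(ii) For any bootstrap satisfying Assumption 1, $\Gamma_1^*\overset{d^*}{\to}_pN(0,I_q)$. Hence, for fixed $N$, every fixed and almost everywhere continuous $\varphi$ of level $\alpha$ has limiting power at most $\alpha$.

(iii) Suppose $N\to\infty$ and the conditional law of $\zeta_1$ is within $o_p(N^{-1/2})$ of $N(0,\hat V)$, uniformly over convex sets. Let $F_N^*$ be the empirical cdf of one coordinate of the $\Gamma_b^*$, and $\Phi$ the standard normal cdf. Then ACF's statistic satisfies, for each $x$,
$$
\frac{N^{1/2}\,(F_N^*(x)-\Phi(x))}{[\Phi(x)(1-\Phi(x))]^{1/2}}\ \overset{d^*}{\to}_p\ N(0,1).
$$

Part (i) cannot hold for the MBB without a restriction on $\varphi$. Given the data, the MBB has finite support, and the test that rejects on this support has Gaussian level zero.

For ACF's recommended $N=[T^{1/2}]$, the boundary is $T^{-1/8}$. It is far above $T^{-1/2}$, so a rate-optimal test also rejects many proxies that are semi-strong in the sense of Andrews and Cheng (2012). A rejection therefore need not mean that conventional confidence intervals fail.

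### 6.3 Local power

Let $s=1$, order the instrumented shock last, and take $\Lambda_T=\lambda_T>0$. Let $(U,Z)$ be the Gaussian limit of
$$
T^{1/2}\big(B^{-1}(\hat\Sigma-\Sigma)B^{-1\prime},\ B^{-1}(\hat\Psi-\Psi)\big).
$$
Write $Z=(Z_\perp',Z_n)'$ and $v:=\mathrm{Var}(U_{nn}\mid Z)>0$.

To construct the optimal test, choose $\hat G$ with $\hat G\hat\Sigma\hat G'=I_n$ and $\hat G\hat\beta=e_n$, the last unit vector. For each draw, write $\hat G\beta^*=(b_\perp',b_n)'$ and
$$
y_\perp:=T^{1/2}\hat\lambda\,b_\perp,\qquad y_\lambda:=T^{1/2}(\lambda^*-\hat\lambda),\qquad y_n:=2T^{1/2}(b_n-1). \tag{4}
$$
Let $\hat\Omega$ be the covariance matrix of $y:=(y_\perp',y_\lambda,y_n)'$ implied by $\hat V_\theta$. Let $\rho$ be the residual from the regression of $y_n$ on $(y_\perp,y_\lambda)$ implied by $\hat\Omega$, divided by its implied standard deviation $\hat v^{1/2}$. Define
$$
J:=-\frac{\sum_b|y_{\perp,b}|^2\rho_b}{(\sum_b|y_{\perp,b}|^4)^{1/2}} .
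$$
This statistic does not depend on the choice of $\hat G$.

**Proposition 5 (Power envelope).** Let $s=1$, let Assumption 1 hold with the Gaussian bootstrap, and suppose
$$
N\to\infty,\qquad N/T\to0,\qquad N/(T\lambda_T^4)\to\gamma\in(0,\infty).
$$
Every bootstrap normality test of level $\alpha$ has limiting power at most
$$
\Phi\big(\delta-\Phi^{-1}(1-\alpha)\big),\qquad \delta:=\big(\gamma\,E|Z_\perp|^4/v\big)^{1/2}.
$$
The test that rejects when $J>\Phi^{-1}(1-\alpha)$ has level $\alpha$ and attains this bound for every $\gamma$.

With i.i.d. Gaussian shocks and measurement errors, and a proxy of unit variance, $Z\sim N(0,I_n)$ and $v=2$. In that case $\delta^2=(n^2-1)\gamma/2$.

The same expansion covers the sequences that fall between the two parts of Propositions 1 and 3.

**Corollary 2 (Independence at every strength).** Let $s=1$, let $N$ be fixed, and let Assumption 1 hold. For the mean test, and for the ellipsoid test when $p(n,N)<\alpha$, the right-hand side of (2) tends to zero along every convergent sequence $\Lambda_T$.

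As in ACF, this does not control inference conditional on an outcome whose probability vanishes.

## 7. Conclusions

The unit-variance normalization ties the bootstrap draws of a proxy-SVAR to an ellipsoid. This geometry determines the number of draws that a consistent draws-only test needs when there is one proxy. It also yields the detection rate $(N/T)^{1/4}$, which cannot be improved for the Gaussian bootstrap.

Our results are asymptotic, and we have not studied finite-sample size or power. With several proxies, Proposition 1 gives a sufficient number of draws, but the minimal number remains open.

## References

Andrews, D.W.K. and Cheng, X. (2012), Estimation and inference with weak, semi-strong, and strong identification, *Econometrica* 80, 2153–2211.

Andrews, I. and Mikusheva, A. (2016), A geometric approach to nonlinear econometric models, *Econometrica* 84, 1249–1264.

Angelini, G., Cavaliere, G. and Fanelli, L. (2022), Bootstrap inference and diagnostics in state space models: with applications to dynamic macro models, *Journal of Applied Econometrics* 37, 3–22.

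Angelini, G., Cavaliere, G. and Fanelli, L. (2024), An identification and testing strategy for proxy-SVARs with weak proxies, *Journal of Econometrics* 238; arXiv:2210.04523.

Antoine, B. and Renault, E. (2009), Efficient GMM with nearly-weak instruments, *Econometrics Journal* 12, S135–S171.

Bandeira, A.S., Maillard, A., Mendelson, S. and Paquette, E. (2023), Fitting an ellipsoid to a quadratic number of random points, arXiv preprint.

Bates, D.M. and Watts, D.G. (1980), Relative curvature measures of nonlinearity, *Journal of the Royal Statistical Society B* 42, 1–25.

Bochnak, J., Coste, M. and Roy, M.-F. (1998), *Real Algebraic Geometry*, Springer.

Cavaliere, G., Fanelli, L. and Georgiev, I. (2025), Bootstrap diagnostic tests, arXiv:2509.01351.

Efron, B. and Tibshirani, R.J. (1993), *An Introduction to the Bootstrap*, Chapman & Hall.

Hsieh, J.-T., Kothari, P.K., Potechin, A. and Xu, J. (2023), Ellipsoid fitting up to a constant, *Proceedings of ICALP 2023*.

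Junare, P.S. (2026), Two Gaussians, too many: A bootstrap-based approach to assess identifiability in non-Gaussian structural vector autoregressions, arXiv:2607.17275.

Mehta, M.L. (2004), *Random Matrices*, 3rd edition, Elsevier.

Ranga Rao, R. (1962), Relations between weak and uniform convergence of measures with applications, *Annals of Mathematical Statistics* 33, 659–680.

Saunderson, J., Parrilo, P.A. and Willsky, A.S. (2013), Diagonal and low-rank decompositions and fitting ellipsoids to random points, *Proceedings of the 52nd IEEE Conference on Decision and Control*.

Staiger, D. and Stock, J.H. (1997), Instrumental variables regression with weak instruments, *Econometrica* 65, 557–586.

Tulsiani, M. and Wu, J. (2023), Ellipsoid fitting up to constant via empirical covariance estimation, arXiv preprint.

---

# SUPPLEMENT

## S.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The positive constants $c,C$ do not depend on $T$ or $N$ and may change between occurrences. "W.p.a.1" means with probability approaching one. We set
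$$
\xi_b:=\hat V^{-1/2}\zeta_b,\qquad \hat\eta:=T^{-1/2}\hat\lambda^{-2},\qquad \hat\epsilon:=T^{-1/2}\hat\lambda^{-1},\qquad \epsilon_T:=(1+T^{1/2}\lambda_T)^{-1}.
$$
The strength $\lambda_T$ equals the smallest singular value of $\Sigma^{-1/2}\Psi$, so Assumption 1 gives $\hat\lambda-\lambda_T=O_p(T^{-1/2})$.

The letter $Q$ denotes a matrix with orthonormal rows. Conditional convergence to a standard normal vector is preserved under multiplication by a data-dependent $Q$, because a 1-Lipschitz map does not increase the bounded Lipschitz distance.

## S.2 Auxiliary lemmas

**Lemma S.1 (Linearization).** Under Assumption 1, the following holds w.p.a.1 whenever $\hat\lambda>0$. For $|\xi|\le cT^{1/2}\hat\lambda$,
$$
\Gamma^*=Q\xi+r(\xi),\qquad r(0)=0,\qquad \|\nabla r(\xi)\|\le C\hat\eta|\xi| .
$$

**Lemma S.2 (Dispersion).** Under Assumption 1, for each $\tau>0$ there is $\kappa>0$ such that, for all large $T$ and with probability at least $1-\tau$,
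$$
\sup_{M\in\mathbb R^{n\times s}}P^*(|\beta^*-M|\le\kappa\epsilon_T)\le\tau .
$$

**Lemma S.3 (Perturbed Gaussian vectors).** Let $\xi\sim N(0,I_m)$, $\eta>0$, and let $Y$ be a function of $\xi$. Suppose that, on the ball $|\xi|\le\eta^{-1/2}$, $Y=Q\xi+r(\xi)$, where $r$ is continuously differentiable, $r(0)=0$ and $\|\nabla r(\xi)\|\le\eta|\xi|$. Then the total variation distance between $N$ independent copies of $Y$ and a standard normal sample is at most $C_mN^{1/2}\eta$.

**Lemma S.4 (One proxy).** Let $s=1$, let Assumption 1 hold, and suppose $\lambda_T\to0$ with $T^{-1/2}\lambda_T^{-2}$ bounded. One can choose $\hat G\overset p\to B^{-1}$. Then $\hat\Omega\overset p\to\mathrm{Var}((Z',U_{nn})')$ and, w.p.a.1, for $|\xi|\le\hat\epsilon^{-1/2}$,
$$
(y_\perp',\ y_\lambda,\ y_n+\hat\eta|y_\perp|^2)'=\hat\Omega^{1/2}(Q\xi+r(\xi)),\qquad r(0)=0,\qquad\|\nabla r(\xi)\|\le C\hat\epsilon|\xi| .
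$$

**Lemma S.5 (Ellipsoid fitting).** Let $d_n:=n(n+3)/2$. Then:

(i) $P(\mathcal E_0=0)=p(n,N)$;

(ii) $p(n,N)>0$ if and only if $N\le d_n$;

(iii) $p(2,5)\ge48/625$.

## S.3 Proofs of lemmas, corollaries and propositions

### S.3.1 Proof of Lemma S.1

W.p.a.1, $\hat\sigma$ is bounded and the eigenvalues of $\hat\Sigma$ and $\hat V$ lie in $[c,C]$. We work on this event.

We first bound $\hat V_\theta$ from below. Given an $n\times s$ matrix $\dot\beta$ and a lower triangular $\dot L$, put $H:=\dot\beta\hat\beta'\hat\Sigma^{-1}$, so that $H\hat\beta=\dot\beta$. Consider the curve
$$
\Sigma(t)=(I+tH)\hat\Sigma(I+tH)',\qquad \Psi(t)=(I+tH)\hat\beta(\hat L+t\dot L)'.
$$
By (1), for small $t$ its image under $h$ is $(\hat\beta+t\dot\beta,\hat L+t\dot L)$. Its velocity at zero is at most $C(|\dot\beta|+|\dot L|)$. Thus $\hat D$ has a right inverse of bounded norm, and $\hat V_\theta\succeq cI_q$.

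Next we bound the second derivatives of $h$. Suppose $(\hat\Sigma+\Delta_1,\ \hat\beta+\Delta_2\hat L'^{-1})$ has factors $(\beta_1,L_1)$ in (1). Then $(\hat\Sigma+\Delta_1,\ \hat\Psi+\Delta_2)$ has factors $(\beta_1,\hat LL_1)$.

The pair $(\hat\Sigma,\hat\beta)$ lies in a fixed compact set on a neighborhood of which $h$ is smooth. Also $\|\hat L\|\le C$ and $\|\hat L^{-1}\|=1/\hat\lambda$. By the chain rule, the second derivatives of $h$ are bounded by $C/\hat\lambda^2$ within distance $c\hat\lambda$ of $\hat\sigma$.

Finally, $Q:=\hat V_\theta^{-1/2}\hat D\hat V^{1/2}$ has orthonormal rows, and $r:=\Gamma^*-Q\xi$ satisfies
$$
\nabla r(\xi)=\hat V_\theta^{-1/2}\big[\nabla h(\hat\sigma+T^{-1/2}\hat V^{1/2}\xi)-\hat D\big]\hat V^{1/2}.
$$
The two bounds give the result. ∎

### S.3.2 Proof of Lemma S.2

Let $k$ be a unit vector minimizing $|\hat\Psi k|$, so that $T^{1/2}|\hat\Psi k|=O_p(1/\epsilon_T)$. By (1), $|L^{*\prime}k|=|\Sigma^{*-1/2}\Psi^*k|$. Hence there is $K$ such that, for large $T$ and with probability at least $1-\tau/2$, the event
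$$
\{\Sigma^*\text{ is positive definite and }T^{1/2}|L^{*\prime}k|\le K/\epsilon_T\}
$$
has $P^*$-probability at least $1-\tau/2$.

Given $M$, choose a unit vector $a$ with $a'M=0$, which is possible because $s<n$. Then $a'\Psi^*k=a'(\beta^*-M)L^{*\prime}k$. On the event above, $|\beta^*-M|\le\kappa\epsilon_T$ therefore implies $T^{1/2}|a'\Psi^*k|\le\kappa K$.

The last inequality confines $\zeta$ to a slab of width $2\kappa K$. Weak convergence to a nonsingular Gaussian law is uniform over convex sets (Ranga Rao, 1962). So the slab has $P^*$-probability at most $C\kappa K+o_p(1)$, uniformly in its position and direction. Taking $\kappa$ small completes the proof. ∎

### S.3.3 Proof of Lemma S.3

We may assume $\eta\le1/4$. Let $\mathcal B$ be the ball of radius $\eta^{-1/2}$, put $f:=Q'(Y-Q\xi)$, and let $F(\xi):=\xi+f(\xi)$. Then $Y=QF(\xi)$, so it suffices to compare $F(\xi)$ with $\xi$.

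On $\mathcal B$ we have $\|\nabla f\|\le\eta|\xi|\le1/2$ and $|f|\le\eta|\xi|^2/2\le1/2$. In particular $F$ is injective there. Let $\phi$ be the standard normal density. By a change of variables, the Hellinger affinity $\mathcal A$ between the laws of $F(\xi)$ and $\xi$ satisfies
$$
\mathcal A\ge\int_{\mathcal B}\big[\phi(x)\phi(F(x))\det\nabla F(x)\big]^{1/2}dx=E[1_{\mathcal B}e^{\ell/2}]\ge P(\mathcal B)+\tfrac12E[1_{\mathcal B}\ell],
$$
where
$$
\ell:=-\xi'f-\tfrac12|f|^2+\log\det(I+\nabla f)\ \ge\ (\mathrm{div}f-\xi'f)-\tfrac12|f|^2-m\|\nabla f\|^2 .
$$

The last two terms have expectation $O(\eta^2)$ on $\mathcal B$. By the divergence theorem, $E[1_{\mathcal B}(\mathrm{div}f-\xi'f)]$ is the flux of $f\phi$ through the boundary of $\mathcal B$. Its absolute value is at most half the density of $|\xi|$ at $\eta^{-1/2}$. Both this density and $1-P(\mathcal B)$ are $O(\eta^2)$.

Thus $\mathcal A\ge1-C_m\eta^2$. The total variation distance between the $N$-fold products is at most $(1-\mathcal A^{2N})^{1/2}\le(2NC_m)^{1/2}\eta$. ∎

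### S.3.4 Proof of Lemma S.4

Since $T^{1/2}\lambda_T\to\infty$, we have $\hat\beta\overset p\to Be_n$. Take $\hat G$ to be $(B^{-1}\hat\Sigma B^{-1\prime})^{-1/2}B^{-1}$, followed by a rotation that tends to the identity and yields $\hat G\hat\beta=e_n$. Define $(U^*,Z^*)$ by
$$
\hat G\Sigma^*\hat G'=I+u,\quad u=T^{-1/2}U^*;\qquad \hat G\Psi^*=\hat\lambda(e_n+z),\quad z=\hat\epsilon Z^* .
$$
The pair $(U^*,Z^*)$ is linear in $\xi$. Its covariance implied by $\hat V$ converges to that of $(U,Z)$.

With $\nu:=[(e_n+z)'(I+u)^{-1}(e_n+z)]^{1/2}$, equation (1) gives $b:=\hat G\beta^*=(e_n+z)/\nu$ and $\lambda^*=\hat\lambda\nu$. The linear part of (4) is therefore
$$
(Z_\perp^*,\ \ Z_n^*-\hat\lambda U_{nn}^*/2,\ \ U_{nn}^*),
$$
which gives the limit of $\hat\Omega$.

Both $y_\perp$ and $y_\lambda$ equal $\hat\epsilon^{-1}$ times a fixed smooth function of $(z,u)$, and $T^{-1/2}\le C\hat\epsilon$. Their remainders thus have gradients in $\xi$ bounded by $C\hat\epsilon|\xi|$.

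The third component is $T^{1/2}k(z,u)$, where
$$
k(z,u):=2(b_n-1)+|b_\perp|^2=|b|^2-1-(b_n-1)^2 .
$$
At $u=0$ we have $|b|=1$ and $b_n-1=O(|z|^2)$. Hence
$$
\partial_zk(z,u)=O(|z|^3+|u|),\qquad \partial_uk(z,u)-\partial_uk(0,0)=O(|z|+|u|).
$$
The gradient of its remainder is at most $C(\hat\eta\hat\epsilon^2|\xi|^3+\hat\epsilon|\xi|)$. This is at most $C\hat\epsilon|\xi|$ for $|\xi|\le\hat\epsilon^{-1/2}$. Multiplying by the bounded matrix $\hat\Omega^{-1/2}$ finishes the proof. ∎

### S.3.5 Proof of Lemma S.5

(i) If $N\le n$, both sides equal one, since affinely independent points lie on a sphere. Let $N>n$, and restrict attention to configurations with $S$ nonsingular. Let $\mathcal F$ be the set of those lying on an ellipsoid. Clearly $\mathcal F\subseteq\{\mathcal E=0\}$.

If $\mathcal E=0$, the points are zeros of a convex polynomial $f$ of degree two. Its gradient is nonzero at each of them. Otherwise zero would be the minimum of $f$, and the points would lie in a proper affine subspace. So, for small $t>0$, the zero set of $f(x)+t|x|^2$ is an ellipsoid passing close to every point.

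Thus $\{\mathcal E=0\}$ lies in the closure of $\mathcal F$. The set $\mathcal F$ is semialgebraic by the Tarski–Seidenberg theorem, and a semialgebraic set differs from its closure by a null set (Bochnak, Coste and Roy, 1998, Chapter 2). This proves (i).

(ii) Polynomials of degree at most two form a space of dimension $d_n+1$. Their evaluation determinant at $d_n+1$ points is a nonzero polynomial in those points. Hence $d_n+1$ Gaussian points almost surely lie on no quadric.

Now let $N\le d_n$. The only polynomials in this space that vanish on the unit sphere are multiples of $|x|^2-1$. So the sphere contains $N$ points with linearly independent evaluation functionals. At any nearby configuration, the values of $|x|^2-1$ can be matched by a polynomial with small coefficients. The difference of the two polynomials defines an ellipsoid through the configuration. Hence $p(n,N)>0$.

(iii) Five distinct points on an ellipse have a unique representation
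$$
x_b=a+H\,o(t_b),\qquad o(t):=(\cos t,\sin t)',\qquad \det H>0,\quad t_5=0,\quad t_b\in[0,2\pi).
$$
We compute the Jacobian of this representation, first at $H=I$. Write
$$
dH=\begin{pmatrix}h_0+h_1&h_2-h_3\\h_2+h_3&h_0-h_1\end{pmatrix},
$$
a change of coordinates with determinant of modulus 4. The normal displacement of $x_b$ is
$$
h_0+o(t_b)'da+h_1\cos2t_b+h_2\sin2t_b .
$$
These five linear forms have determinant of modulus $\Delta/4$, where $\Delta:=\prod_{j<k}|e^{it_j}-e^{it_k}|$. The tangential displacements have determinant of modulus one in $(h_3,dt_1,\dots,dt_4)$.

For general $H$, left multiplication scales $dx$, $da$ and $dH$ by $(\det H)^5$, $\det H$ and $(\det H)^2$, respectively. Therefore
$$
dx=\tfrac1{16}\,\Delta\,(\det H)^2\,da\,dH\,dt_1\cdots dt_4 .
$$

Let $\bar o$ be the mean of the $o(t_b)$ and $S_o:=\sum_b(o(t_b)-\bar o)(o(t_b)-\bar o)'$. Then
$$
\sum_b|x_b|^2=5|a+H\bar o|^2+\mathrm{tr}(HS_oH').
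$$
The Gaussian integral over $a$ equals $2\pi/5$. The integral over $\{\det H>0\}$ equals $(2\pi)^2(\det S_o)^{-2}$, because a standard Gaussian $2\times2$ matrix has mean squared determinant 2. Including the normalizing factor $(2\pi)^{-5}$ gives
$$
p(2,5)=\frac{\pi^2}{20}\,E\Big[\frac{\Delta}{(\det S_o)^2}\Big],
$$
where the expectation is over independent uniform angles.

Since $\mathrm{tr}\,S_o\le5$, we have $\det S_o\le25/4$. Dyson's circular integral (Mehta, 2004) gives $E\Delta=\Gamma(7/2)/\Gamma(3/2)^5=60/\pi^2$. Hence $p(2,5)\ge3\cdot16/625$. ∎

### S.3.6 Proof of Proposition 1

Put $x_b:=\beta_b^*g$.

(i) Here $\hat\eta\overset p\to0$ and $T^{1/2}\hat\lambda\overset p\to\infty$. Lemma S.1 then gives $\Gamma_b^*\overset{d^*}{\to}_pN(0,I_q)$. Given the data and $g$, the vector $x_b$ is a surjective affine function of $\Gamma_b^*$. By affine invariance,
$$
\mathcal E(x_1,\dots,x_N)=\mathcal E(Q\Gamma_1^*,\dots,Q\Gamma_N^*)
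$$
for some $n\times q$ matrix $Q$ with orthonormal rows. This converges in conditional distribution to $\mathcal E_0$, which has no atom at $e_\alpha$.

(ii) By (1), $x_b'\Sigma_b^{*-1}x_b=1$. Hence $x_b'\hat\Sigma^{-1}x_b-1=O_p(T^{-1/2})$. If $S$ is singular, the test rejects. Otherwise substitute $x_b=\bar x+S^{1/2}z_b$, and take $M$ proportional to $S^{1/2}\hat\Sigma^{-1}S^{1/2}$ in (3). This gives
$$
\mathcal E\le\frac{N^{-1}\sum_b(x_b'\hat\Sigma^{-1}x_b-1)^2}{[\mathrm{tr}(\hat\Sigma^{-1}S)]^2}\le\frac{O_p(1)}{T|x_1-x_2|^4},
$$
where the second step uses $\mathrm{tr}\,S\ge|x_1-x_2|^2/(2N)$.

Apply Lemma S.2 conditionally on the first draw, with $M=\beta_1^*$. It yields $\|\beta_1^*-\beta_2^*\|^{-1}=O_p(1/\epsilon_T)$.

If $k$ is a leading right singular vector of $\beta_1^*-\beta_2^*$, then $|x_1-x_2|\ge\|\beta_1^*-\beta_2^*\|\,|k'g|$. The law of $|k'g|$ is fixed and has no atom at zero. Therefore $\mathcal E=O_p(1/(T\epsilon_T^4))=o_p(1)$, and the test rejects w.p.a.1. ∎

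### S.3.7 Proof of Proposition 2

Under i.i.d. $N(0,I_{n+1})$ sampling, the $\beta$-components lie on an ellipsoid with probability $p(n,N)>\alpha$, whereas $E\varphi\le\alpha$. So the configurations whose $\beta$-components lie on an ellipsoid and which have $\varphi<1$ form a set of positive measure.

This set contains a continuity point $\theta^\circ=(\beta_b^\circ,\lambda_b^\circ)_{b\le N}$ of $\varphi$. By shift invariance, we may assume that all $\lambda_b^\circ>0$ and that the ellipsoid is centered at zero. Write it as $\mathcal S=\{x:x'\Sigma^{-1}x=1\}$; this defines $\Sigma$. There are an open neighborhood $\mathcal O$ of $\theta^\circ$ and $\tau>0$ such that $\varphi\le1-\tau$ on $\mathcal O$.

Take a model with this $\Sigma$ and $\Lambda_T=c_0T^{-1/2}$. By Assumption 1,
$$
(T^{1/2}\Psi_b^*)_{b\le N}\overset d\to(X_0+X_b)_{b\le N},
$$
where $X_0,\dots,X_N$ are independent nonsingular Gaussian vectors. This limit has a positive density on $\mathbb R^{nN}$.

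The map
$$
x\mapsto\big(x/(x'\Sigma^{-1}x)^{1/2},\ (x'\Sigma^{-1}x)^{1/2}\big)
$$
is a homeomorphism from $\mathbb R^n\setminus\{0\}$ onto $\mathcal S\times(0,\infty)$. Since $\Sigma_b^*\overset p\to\Sigma$, the array $(\beta_b^*,T^{1/2}\lambda_b^*)_{b\le N}$ converges to a law $\mu$ with full support on $(\mathcal S\times(0,\infty))^N$. In particular, $\mu(\mathcal O)>0$.

The factor $T^{1/2}$ does not affect $\varphi$. The portmanteau theorem therefore gives $\liminf E(1-\varphi)\ge\tau\mu(\mathcal O)>0$. ∎

### S.3.8 Proof of Corollary 1

For $s=1$ the ellipsoid test is a draws-only test. The formula for $N^*$ thus follows from Propositions 1 and 2. Parts (i) and (iii) follow from Lemma S.5(ii)–(iii).

For (ii) we use a theorem proved independently by Hsieh, Kothari, Potechin and Xu (2023), Tulsiani and Wu (2023), and Bandeira, Maillard, Mendelson and Paquette (2023). It gives a universal $c>0$ with the following property. If $N\le cn^2$ and $x_1,\dots,x_N$ are i.i.d. $N(0,I_n)$, then with probability tending to one as $n\to\infty$ there is $M\succeq0$ with $x_b'Mx_b=1$ for all $b$.

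On that event $\mathcal E_0=0$. By Lemma S.5(i), $p(n,\lfloor cn^2\rfloor)\to1$. ∎

### S.3.9 Proof of Proposition 3

Assumption 2 implies $\max_b|\xi_b|=O_p(N^{1/2})$.

(i) Here $N^{1/2}\hat\eta\overset p\to0$. Since $\hat\lambda$ is bounded w.p.a.1, also $N^{1/2}=o_p(T^{1/2}\hat\lambda)$. So Lemma S.1 applies to all draws, and
$$
N^{-1/2}\sum_b\Gamma_b^*=Q\,N^{-1/2}\sum_b\xi_b+O_p(N^{1/2}\hat\eta)\ \overset{d^*}{\to}_p\ N(0,I_q).
$$

(ii) For a given draw, define
$$
F:=\hat\Sigma^{-1/2}\hat\beta,\qquad d:=\hat\Sigma^{-1/2}(\beta^*-\hat\beta),\qquad u:=\hat\Sigma^{-1/2}(\Sigma^*-\hat\Sigma)\hat\Sigma^{-1/2}.
$$
Then $F'F=I_s$. Since $N/T\to0$, w.p.a.1 we have $|u|\le1/4$ for all draws. By (1) and the inequality $(I+u)^{-1}\succeq I-u$,
$$
s\ge\mathrm{tr}\big[(F+d)'(I-u)(F+d)\big].
$$
Expanding, and using $2|u||d|\le|d|^2/4+4|u|^2$, we obtain
$$
2\,\mathrm{tr}(F'd)\le\mathrm{tr}(F'uF)+4|u|^2-\tfrac12|d|^2. \tag{S.1}
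$$

Write the left-hand side as $a'(\theta^*-\hat\theta)$. Differentiating the identity $\mathrm{tr}(\beta'\Sigma^{-1}\beta)=s$ at $\hat\sigma$ gives $a'\hat D(\sigma^*-\hat\sigma)=\mathrm{tr}(F'uF)$. Hence $a'\hat V_\theta a=O_p(1)$, however small $\hat\lambda$ is.

Let $\bar\theta^*$ be the mean of the draws. Averaging (S.1) and using Assumption 2,
$$
(NT)^{1/2}a'(\bar\theta^*-\hat\theta)\le O_p(1)-\frac{(NT)^{1/2}}{2N}\sum_b|d_b|^2. \tag{S.2}
$$

Apply Lemma S.2 with $M=\hat\beta$, followed by Markov's inequality. For large $T$, with probability at least $1-3\tau$, at least half of the draws have $|d_b|\ge c\kappa\epsilon_T$. The hypothesis on $\lambda_T$ implies $(NT)^{1/2}\epsilon_T^2\to\infty$. Since $\tau$ is arbitrary, (S.2) diverges to $-\infty$ in probability. By the Cauchy–Schwarz inequality,
$$
W\ge\frac{NT\,[a'(\bar\theta^*-\hat\theta)]^2}{a'\hat V_\theta a}\overset p\to\infty. \qquad ∎
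$$

### S.3.10 Proof of Proposition 4

Here $\hat\lambda/\lambda_T\overset p\to1$ and $N^{1/2}\hat\eta\overset p\to0$. Let $\eta:=C\hat\eta$, with $C$ as in Lemma S.1. The radius $\eta^{-1/2}$ is of order $T^{1/4}\hat\lambda$. So w.p.a.1 the expansion of Lemma S.1 holds on the ball $\mathcal B$ of that radius.

(i) Given the data, $\xi$ is exactly standard normal. The bound follows from Lemma S.3. It is uniform in $\varphi$, so it also covers functions that depend on the data.

(ii) This follows from Lemma S.1 and $\hat\eta\overset p\to0$.

(iii) Let $k'$ be the row of $Q$ for the chosen coordinate. That coordinate is at most $x$ on the first of the sets
$$
\mathcal B\cap\{k'\xi+\eta|\xi|^2\le x\},\qquad \mathcal B\cap\{k'\xi-\eta|\xi|^2>x\},
$$
and exceeds $x$ on the second. Both sets are convex.

The Gaussian probability of the complement of $\mathcal B$ is $O(\eta)$. By Lemma S.3 with $N=1$, the two sets therefore have Gaussian probabilities $\Phi(x)+O(\eta)$ and $1-\Phi(x)+O(\eta)$. Hence the conditional cdf of the coordinate at $x$ is $\Phi(x)+o_p(N^{-1/2})$. The central limit theorem for binomial variables completes the proof. ∎

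### S.3.11 Proof of Proposition 5

The vector $y$ is an invertible linear function of $\Gamma^*$. The reference law $N(0,I_q)$ corresponds to $y\sim\mu_0:=N(0,\hat\Omega)$. Let $\mu_1$ be the law of $y$ under which $(y_\perp',y_\lambda,y_n+\hat\eta|y_\perp|^2)'\sim N(0,\hat\Omega)$.

By Lemmas S.3 and S.4, the total variation distance between the conditional law of the $N$ draws and $\mu_1^{\otimes N}$ is, w.p.a.1, at most
$$
CN^{1/2}\hat\epsilon=CN^{1/2}\hat\eta\,\hat\lambda=o_p(1).
$$
It therefore suffices to study tests of $\mu_0^{\otimes N}$ against $\mu_1^{\otimes N}$.

The pairs $(y_{\perp,b},y_{\lambda,b})$ have the same distribution under both laws. Given these pairs, the $\rho_b$ are independent normal variables of unit variance. Their means are zero under $\mu_0$ and $-\hat\eta|y_{\perp,b}|^2/\hat v^{1/2}$ under $\mu_1$.

The log-likelihood ratio is thus conditionally $N(-\delta_N^2/2,\delta_N^2)$ under the first law and $N(\delta_N^2/2,\delta_N^2)$ under the second, where
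$$
\delta_N^2:=\frac{N\hat\eta^2}{\hat v}\cdot\frac1N\sum_b|y_{\perp,b}|^4\ \overset p\to\ \delta^2 .
$$
The Neyman–Pearson lemma gives the envelope. Finally, $J$ is conditionally $N(0,1)$ under the first law and $N(\delta_N,1)$ under the second. So its test has level $\alpha$ and attains the envelope. ∎

### S.3.12 Proof of Corollary 2

Every subsequence has a further subsequence on which $\Lambda_T$ has constant sign and $T^{1/2}\lambda_T^2$ converges in $[0,\infty]$. If the limit is $0$ or $\infty$, then $\pi_T^*$ converges in probability to a constant by Propositions 1 and 3.

Otherwise $\hat\eta\overset p\to\eta_0\in(0,\infty)$. By Lemma S.4, the conditional law of each $y_b$ converges to the law of
$$
(Z_\perp',\ Z_n,\ U_{nn}-\eta_0|Z_\perp|^2)',
$$
which is nonrandom and absolutely continuous.

We have $W=N\bar y'\hat\Omega^{-1}\bar y$, where $\bar y$ is the mean of the $y_b$. By affine invariance, $\mathcal E$ can be computed from the vectors $(y_{\perp,b}',y_{n,b})'$. Both limiting rejection regions have Lebesgue-null boundaries, so $\pi_T^*$ again converges in probability to a constant. As $\pi_T^*$ is bounded, $E|\pi_T^*-E\pi_T^*|\to0$. ∎
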